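# Paying Only for What Changes: Chained Windows for Prediction under Non-Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a forecaster discard old data once the environment has moved? Capponi, Huang, Sidaoui, Wang and Zou (2025) select one model class and one training window, and match the error bound of the best such pair up to logarithmic factors. Under the same assumptions, we prove an oracle inequality against a stronger benchmark: a model fitted to old data, followed by any number of corrections, each with its own class and a shorter window. Each class is charged only against the sample size of its own window. The procedure needs no knowledge of the drift and uses $O(\log^2 n)$ least squares fits per class. Its error can decay polynomially in environments where every single-window candidate has constant error. A lower bound shows that the statistical costs of successive changes must add. We also determine the minimax error, up to logarithmic factors, for arbitrary nested symmetric convex constraints on the change.

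**Keywords:** Non-stationarity, Model complexity, Oracle inequality, Adaptive window selection, Minimax rates

## 1 Introduction

Must a forecaster discard old data once the environment has moved? Rich models need long histories, and long histories contain obsolete regimes. Capponi et al. (2025), henceforth CHSWZ, make this tension precise. Given a finite collection $\mathfrak F$ of model classes, their procedure ATOMS returns a predictor whose excess risk at time $t$ satisfies, with high probability and up to logarithmic factors,

$$
\mathcal E_t(\hat f)\lesssim \min_{\mathcal F\in\mathfrak F,\;k<t}\Big\{\min_{f\in\mathcal F}\mathcal E_t(f)+r_{t,k}(\mathcal F)+\frac1{n_{t,k}}+V_k\Big\}. \tag{1}
$$

This is their main guarantee (Theorem 4). The last $k$ periods contain $n_{t,k}$ training samples, and $r_{t,k}(\mathcal F)$ is the local Rademacher complexity on those samples. The term $V_k$ is the largest total variation distance between one of these periods and the present.

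In (1), all parts of the model share one window. Suppose that returns depend on the predictors through a complicated but stable function, plus a few moving coefficients. The moving coefficients force a short window, and the stable function must then be learned on that short window too. This leads to our question:

> *Can a procedure pay the price of a short window only for the part of the model that has changed, without being told what changed or when?*

We show that it can, and make three contributions.

First, we replace the best pair in (1) by the best *chain* (Theorem 1). A chain starts with a model for old data and adds corrections on progressively more recent data. Past changes in the regression function are charged by the complexity of the corrections that describe them, even when these changes are large. Chains of length one recover (1), with a smaller logarithmic overhead. In the stylized example of CHSWZ, with drift $\eta$ per period, two links improve their kernel-class rate from $\eta^{2/5}$ to essentially $\eta^{2/3}$.

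Second, we show that this gain cannot come from a better analysis of ATOMS, or from a better rule for selecting among its candidates. In some environments, the best of exponentially many single-window estimators has constant error, while our procedure has error $O(t^{-1/6})$ (Proposition 1).

Third, we prove optimality results. For symmetric convex classes, the stationary minimax risks of successive changes add up (Theorem 2), which matches the sum in Theorem 1. Moreover, chains are minimax up to logarithmic factors under any nested symmetric convex constraints on how the regression function moves (Theorem 3).

Section 2 sets up the problem and Section 3 introduces chains. Section 4 gives the procedure and its guarantee, Section 5 treats optimality, and Section 6 concludes. The appendices contain all proofs.

### 1.1 Related Literature

One line of work adapts a window to unknown drift. It includes Hanneke, Kanade and Yang (2015), Mazzetto and Upfal (2023), Han, Huang and Wang (2024), Huang and Wang (2025), and CHSWZ. Brock and Nagler (2026a,b) analyze weighted risk minimization, allow dependent data, and sharpen the drift term. These guarantees charge the whole model against one window or one effective sample size. Our final selection step adapts the rule of Hanneke, Kanade and Yang, which keeps the hypothesis that fits the longest stretch of recent data.

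A second line exploits structure in the change. Bartlett, Ben-David and Kulkarni (2000) do so for classification. Closest to our motivation, Lazzaretto, Peters and Pfister (2024) split a linear model into an invariant part, fitted on the history, and a residual part, fitted on recent data. Fitting a simple correction to a source model is also standard in transfer learning (Du et al., 2017; Li, Cai and Li, 2022). These two-stage methods take the division into old and new data as given. When an orthonormal basis is known, different coefficients can be smoothed differently in time, as in Neumann and von Sachs (1997). We allow arbitrary classes, and the number of stages, their windows and their classes are all unknown.

Our fitting step is a variant of the star estimator (Audibert, 2007) and of greedy Q-aggregation (Dai, Rigollet and Zhang, 2012). The negative quadratic term that such estimators supply is emphasized by Liang, Rakhlin and Sridharan (2015) and by Kanade, Rebeschini and Vaškevičius (2024). We use it to keep errors from compounding along a chain. The lower bounds use local packings (see Yang and Barron, 1999), an information inequality of Russo and Zou (2016) and Xu and Raginsky (2017), and an expansion of permutation mixtures from Han and Niles-Weed (2024).

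**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The map $\mathrm{clip}$ projects onto $[-1,1]$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal, unless a dependence is stated.

## 2 Framework for Prediction under Non-Stationarity

In each period $\tau<t$ we observe a batch of samples $z=(x,y)$ from a distribution $P_\tau$. Its covariate law is $\mu_\tau$ and its regression function is $f_\tau^*$. No sample from $P_t$ is available. We call $(P_1,\dots,P_t)$ the *environment*, and set

$$
\mathcal E_t(f)=\|f-f_t^*\|_{\mu_t}^2,\qquad V_k=\max_{t-k\le\tau<t}\mathrm{TV}(P_\tau,P_t).
$$

**Assumption 1 (Independent data).** All samples are independent, every batch has at least two samples, and $t\ge3$.

**Assumption 2 (Boundedness).** Responses lie in $[-1,1]$. Every function in every class of $\mathfrak F$ takes values in $[-2,2]$.

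After rescaling, the assumptions behind (1) give these conditions for $t\ge3$. In particular, the training-validation split of CHSWZ needs two samples per batch. Classes need not be convex. As usual, we assume that least squares minimizers exist and that suprema over classes reduce to countable ones.

**Data splitting.** Divide each batch into pairs, dropping one sample if necessary, and list all pairs from newest to oldest. *Unit* $i\in[n]$ consists of pairs $2i-1$ and $2i$. One sample of pair $2i-1$ is the selection sample $z_i^{\rm sel}$. The two samples of pair $2i$ are the training sample $z_i^{\rm tr}$ and the validation sample $z_i^{\rm va}$.

For $0\le j\le J:=\lfloor\log_2(n+1)\rfloor-1$, *block* $j$ consists of the units in $I_j=\{2^j,\dots,2^{j+1}-1\}$. Blocks with larger $j$ are longer and older. Let $\bar P_j$ be the average law of the training samples in block $j$. It is also the average law of the validation samples. Write $\bar\mu_j$ for its covariate law, $\bar f_j$ for its regression function, and $\|\cdot\|_j=\|\cdot\|_{\bar\mu_j}$.

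**Complexity.** For $g\in\mathcal F$ and independent random signs $\xi_i$, let

$$
\mathfrak R_j(s)=\mathbb E\sup_{f\in\mathcal F:\,\|f-g\|_j^2\le s}\;2^{-j}\sum_{i\in I_j}\xi_i\,(f-g)(x_i^{\rm tr}),
$$

$$
r_j(\mathcal F,g)=\inf\{r>0:\ \mathfrak R_j(s)\le\sqrt{rs}\ \text{ for all }s\ge r\}.
$$

This is the critical radius of CHSWZ, computed on block $j$ and centered at $g$. Indeed, $s\mapsto\sqrt{rs}$ is subroot, and for $s\ge r$ it dominates every subroot function with fixed point $r$.

We use three standard bounds.

- For a subset of a $d$-dimensional linear space, $r_j\lesssim d/2^j$.
- For a kernel ball with eigenvalues $O(q^{-2\alpha})$, $r_j\lesssim 2^{-2\alpha j/(2\alpha+1)}$, with a constant depending on the class.
- For a finite class, $r_j\lesssim 2^{-j}\log|\mathcal F|$.

The first two are Examples 1 and 2 of CHSWZ. The third follows from Bernstein's maximal inequality.

## 3 The Tradeoff Beyond a Single Window

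We first show that selecting a single window has an intrinsic limitation. We then define the benchmark that replaces it.

### 3.1 A Barrier for Single Windows

A *window rule* takes a fixed number of samples from each of the last $k$ periods, and outputs any function of this unordered collection. Every candidate in (1) is a window rule, whatever its class.

Let $p=\lceil t^{1/2}\rceil$, $d=\lceil t^{1/4}\rceil$ and $D=64p+d$. Let the covariate space be $A\cup A'$, where $|A|=D$ and $|A'|=d$. Each part has probability $1/2$, spread uniformly. There are four samples per period, $y\in\{\pm1\}$, and

$$
f_{t-s}^*(x)=\sigma_x\quad(x\in A),\qquad f^*_{t-s}(x)=c_s\,\omega_x\quad(x\in A'). \tag{2}
$$

Here $\sigma$ and $\omega$ are unknown sign vectors. The sequence $(c_s)$, given in Appendix A, has $c_0=1$ and $|c_{s+1}-c_s|\le1/p$. Consecutive distributions are therefore within $t^{-1/2}$ in total variation.

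**Proposition 1 (Single-window barrier).** For any $\Lambda$ window rules $\hat f^{(1)},\dots,\hat f^{(\Lambda)}$, some environment of the form (2) satisfies

$$
\mathbb P\Big(\min_{\lambda\in[\Lambda]}\mathcal E_t(\hat f^{(\lambda)})\ge\tfrac18\Big)\ge1-2\Lambda e^{-d/16}.
$$

*Proof.* See Appendix A.

The statement concerns the best candidate in hindsight, so no validation scheme avoids it. Yet only $d$ values move in (2), and they move slowly.

### 3.2 Chains and Their Cost

**Definition 1 (Chain).** A chain $\mathcal C$ of length $m$ consists of blocks $J\ge j_1>\dots>j_m\ge0$, classes $\mathcal F_1,\dots,\mathcal F_m\in\mathfrak F$, and functions $g_l\in\mathcal F_l$. The partial sums $f_l=g_1+\dots+g_l$ must take values in $[-1,1]$.

Thus $f_l$ is a model for block $j_l$, and $g_l$ is the correction made on reaching that block.

Drift enters through two quantities. For $\kappa\ge1$, let

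$$
\Gamma_\kappa(\nu,\mu)=\sup_E\{\nu(E)-\kappa\mu(E)\}.
$$

This equals $\mathrm{TV}(\nu,\mu)$ when $\kappa=1$, and it vanishes when $d\nu/d\mu\le\kappa$. Next, let

$$
W_j=\max_\tau\big\{\|f_\tau^*-f_t^*\|_{\mu_t}^2+\mathrm{TV}(\mu_\tau,\mu_t)\big\},
$$

where $\tau$ ranges over the periods that contribute to blocks $0,\dots,j$. In proving their Theorem 1, CHSWZ show that $\|f_\tau^*-f_t^*\|_{\mu_t}^2\le8\,\mathrm{TV}(P_\tau,P_t)$. Hence $W_j\le9V_k$ whenever these blocks lie within the last $k$ periods.

Fix $\delta\in(0,1)$ and put $L=\log(4(J+1)|\mathfrak F|/\delta)$. This grows like $\log\log n$ in the sample size. The cost of a chain is

$$
\begin{aligned}
\mathrm{Cost}_\kappa(\mathcal C)=\kappa^{m-1}\bigg\{&\underbrace{\sum_{l=1}^m\|f_l-\bar f_{j_l}\|_{j_l}^2}_{\text{misspecification}}+\underbrace{\sum_{l=1}^m r_{j_l}(\mathcal F_l,g_l)+\frac L{2^{j_m}}}_{\text{estimation}}\\
&+\underbrace{\sum_{l=2}^m\Gamma_\kappa(\bar\mu_{j_l},\bar\mu_{j_{l-1}})}_{\text{covariate shift}}\bigg\}+\underbrace{W_{j_m}}_{\text{recent drift}}.
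\end{aligned}
$$

The size of the drift in the regression function appears only through $W_{j_m}$, that is, only over the shortest window. On the longer windows, $f_l$ needs to approximate only the block average $\bar f_{j_l}$, which may be far from $f_t^*$.

## 4 The Adaptive Procedure RELAY

A chain can have about $\log_2n$ links. Iterating a bound that loses a constant factor per link would therefore lose a power of $n$. We need a fitting step that passes the inherited error on with coefficient exactly one.

### 4.1 Fitting a Correction

Given an offset $o$ with values in $[-1,1]$, a class $\mathcal F$ and a sample $S$, form the residuals $v_i=y_i-o(x_i)$. Solve two least squares problems:

$$
\hat g_1\in\arg\min_{g\in\mathcal F}\sum_{i\in S}\big(v_i-g(x_i)\big)^2,\qquad
\hat g_2\in\arg\min_{g\in\mathcal F}\sum_{i\in S}\Big(\frac{4v_i-\hat g_1(x_i)}3-g(x_i)\Big)^2.
$$

Define $\mathrm{Fit}(o,\mathcal F,S)=\mathrm{clip}\big(o+(\hat g_1+\hat g_2)/2\big)$.

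**Lemma 1 (Inherited error is not amplified).** Let $S$ be the training or the validation sample of block $j$. Fix an offset $o$, a class $\mathcal F$ bounded by $2$, a function $g\in\mathcal F$, and $\delta'\in(0,1)$. With probability at least $1-\delta'$, every $f$ with values in $[-1,1]$ satisfies

$$
\|\mathrm{Fit}(o,\mathcal F,S)-f\|_j^2\le\|o+g-f\|_j^2+24\|f-\bar f_j\|_j^2+C\Big(r_j(\mathcal F,g)+\frac{\log(2/\delta')}{2^j}\Big).
$$

*Proof.* See Appendix B.1.

The target $f$ need not be the regression function. This freedom makes the misspecification errors of a chain add without cross terms.

### 4.2 Searching over All Chains

RELAY moves from the oldest block to the newest and keeps one predictor per block.

**Algorithm 1 (RELAY).** The inputs are the data, $\mathfrak F$ and $\delta$. Set $\hat f_{J+1}=0$.

1. For $j=J,J-1,\dots,0$:
   - On the training sample $S_j^{\rm tr}$ of block $j$, compute the candidates
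   $$\mathcal G_j=\{\mathrm{Fit}(\hat f_i,\mathcal F,S_j^{\rm tr}):\ j<i\le J+1,\ \mathcal F\in\mathfrak F\}.$$
   - On the validation sample, set $\hat f_j=\mathrm{Fit}(0,\mathcal G_j,S_j^{\rm va})$.
2. Read $z_1^{\rm sel},z_2^{\rm sel},\dots$ in order, recording the cumulative squared losses of $\hat f_0,\dots,\hat f_J$. Mark a predictor the first time its cumulative loss exceeds the smallest of all $J+1$ cumulative losses by at least $128L$.
3. Return a predictor $\hat f$ that is never marked. If there is none, return one that is marked last.

The algorithm solves $(J+1)(J+2)$ least squares problems per class. The remaining steps are searches over short finite lists. It uses no complexity measure and no bound on the drift.

### 4.3 Performance Guarantee

**Theorem 1 (Oracle inequality over chains).** Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of RELAY satisfies

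$$
\mathcal E_t(\hat f)\le C\inf_{\mathcal C}\ \inf_{\kappa\ge1}\ \mathrm{Cost}_\kappa(\mathcal C).
$$

The infimum is over chains of all lengths, and $C$ is universal.

*Proof.* See Appendix B.3.

With $\kappa=1$, no factor depends on the length of the chain. A larger $\kappa$ suits short chains whose covariate laws differ substantially but have bounded density ratios.

**Corollary 1 (Chains of length one).** Under the assumptions of Theorem 4 of CHSWZ with $M=1$, with probability at least $1-\delta$,

$$
\mathcal E_t(\hat f)\lesssim\min_{\mathcal F\in\mathfrak F,\;k<t}\Big\{\min_{f\in\mathcal F}\mathcal E_t(f)+r_{t,k}(\mathcal F)+\frac L{n_{t,k}}+V_k\Big\}.
$$

The implicit constant depends only on their training-validation ratio.

*Proof.* See Appendix B.4.

Thus Theorem 1 implies (1). Longer chains give polynomial gains. In the examples, $\delta$ is fixed and constants may depend on the classes.

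**Example 1 (The stylized model of CHSWZ).** Let $x$ be uniform on $[0,1]$, and let $f_\tau^*(x)=b_\tau x+\gamma\sin(2\pi x)$ with $|b_{\tau+1}-b_\tau|\le\eta$. Take bounded responses and a fixed batch size. Let $\mathfrak F$ consist of the linear class and a first-order Sobolev ball containing these functions. CHSWZ obtain the rate $\min\{\gamma^2+\eta^{1/2},\,\eta^{2/5}\}$.

Take $g_1=\bar f_J$ in the Sobolev ball, and $g_2=\bar f_j-\bar f_J$, which is linear. This chain has cost $O(t^{-2/3}+L/2^j+4^j\eta^2)$. Optimizing over $j<J$ gives

$$
\mathcal E_t(\hat f)\lesssim t^{-2/3}+(L\eta)^{2/3}.
$$

The nonlinear component is learned at its stationary rate, however fast the slope moves.

**Example 2 (The environments of Proposition 1).** Let $\mathcal F_1$ contain all functions bounded by $2$, and let $\mathcal F_2$ contain those that vanish on $A$. The same two-link chain has cost

$$
O\big((D+d)/t+(d+L)/2^j+4^j/t\big).
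$$

Taking $2^j\asymp t^{5/12}$ gives $\mathcal E_t(\hat f)\lesssim t^{-1/6}$ in every environment (2).

**Remark 1 (Comparison with weighted risk minimization).** For $\mathcal F_1$ in Example 2, a bound based on one weight vector $w$ over periods has the form $D\|w\|_2^2+\|\sum_sw_sf_{t-s}^*-f_t^*\|_{\mu_t}^2$. This is bounded below by a constant for every $w$. Indeed, only $4p$ of the $c_s$ with $s\ge1$ are nonzero. So $D\|w\|_2^2\le1$ forces $|\sum_sw_sc_s|\le1/4$, whereas $c_0=1$.

## 5 The Unavoidable Cost of Change

In this section the covariate law is a fixed, arbitrary $\mu$. Each period has four samples, so unit $i$ is period $t-i$.

For a symmetric convex class $\mathcal F$, consider the subsets of $\{g\in\mathcal F:\|g\|_\mu\le\epsilon\}$ whose pairwise distances are at least $\epsilon/2$. Let $H(\mathcal F,\epsilon)$ be the logarithm of their largest size. Define

$$
\varepsilon^2(\mathcal F,k)=\sup_{\epsilon>0}\min\{\epsilon^2,\ H(\mathcal F,\epsilon)/k\}.
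$$

This is the classical local-entropy expression for the minimax risk of learning $\mathcal F$ from $k$ i.i.d. samples.

### 5.1 The Costs of Successive Changes Add

**Theorem 2 (Additive lower bound).** Let $k_1,\dots,k_m$ be positive integers with $k_l\ge2k_{l+1}$. Let $\mathcal F_1,\dots,\mathcal F_m$ be symmetric convex classes with $\sum_l\sup_{g\in\mathcal F_l}\|g\|_\infty\le1/2$. Consider the environments with $y\in\{\pm1\}$ and

$$
f^*_{t-s}=\sum_{l:\,s<k_l}g_l\quad(0\le s<t),\qquad g_l\in\mathcal F_l.
$$

For every estimator $\tilde f$, one of these environments satisfies

$$
\mathbb P\Big(\mathcal E_t(\tilde f)\ge c\sum_{l=1}^m\varepsilon^2(\mathcal F_l,k_l)\Big)\ge c,
$$

where $c>0$ is universal.

*Proof.* See Appendix C.1.

The classes may overlap in any way, and the estimator may know them and the change times.

When $k_l=2^{j_l+1}\le t$ and the classes belong to $\mathfrak F$, Theorem 1 bounds the error of RELAY on these environments by a constant times

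$$
\sum_lr_{j_l}(\mathcal F_l,g_l)+L/k_m.
$$

Suppose that local Rademacher complexity gives the correct stationary rate for each class, that is, $r_{j_l}\lesssim\varepsilon^2(\mathcal F_l,k_l)$. Then the upper and lower bounds agree up to a constant independent of $m$, apart from the single term $L/k_m$.

### 5.2 General Constraints on the Change

Chains remain nearly optimal when the environment is not built from a few abrupt changes. Let $\mathcal K_1\subseteq\dots\subseteq\mathcal K_t$ be symmetric convex classes of functions bounded by $1/2$. Consider all environments with

$$
f_t^*\in\mathcal K_t,\qquad f^*_{t-k}-f_t^*\in\mathcal K_k\quad\text{for }k\in[t-1]. \tag{3}
$$

The set $\mathcal K_k$ describes what can change in $k$ periods. It may restrict the size of the change in any norm, its smoothness, or the predictors it involves.

**Theorem 3 (Minimax error under convex constraints).** Let $R=\max_{k\in[t]}\varepsilon^2(\mathcal K_k,k)$.

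(a) For every estimator $\tilde f$, some environment satisfying (3) has $\mathbb P(\mathcal E_t(\tilde f)\ge cR)\ge c$.

(b) There are at most $\log_2t$ finite classes, depending only on $\mu$ and $(\mathcal K_k)$, with the following property. If $\mathfrak F$ contains them, then in every environment satisfying (3), with probability at least $1-\delta$, RELAY has

$$
\mathcal E_t(\hat f)\lesssim(R+1/t)(\log^2t+L).
$$

*Proof.* See Appendix C.2.

We have $R\gtrsim1/t$ as soon as $\mathcal K_t$ contains a function of norm $t^{-1/2}$. So, up to logarithms, prediction under drift is as hard as learning the change over $k$ periods from $k$ stationary samples, for the worst $k$. Since $L$ is logarithmic in $|\mathfrak F|$, one run of RELAY attains this rate for polynomially many constraint systems at once.

In concrete cases, Theorems 1 and 2 give sharper answers.

**Example 3 (Smoothness of the change).** Let $\mu$ be uniform on $[0,1]$ and let $(\phi_q)_{q\ge1}$ be the trigonometric basis. Put $\|f\|_{W^s}^2=\sum_qq^{2s}\langle f,\phi_q\rangle^2$. Fix $\alpha\ge1$ and $\beta\ge0$, let $\eta$ be small, and let $t\asymp\eta^{-2}$. Suppose that, for all $\tau$ and $k$,

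$$
\|f_\tau^*\|_{W^\alpha}\le\tfrac14,\qquad\|f^*_{t-k}-f_t^*\|_{W^\beta}\le k\eta.
$$

Define

$$
\rho(\eta)=\begin{cases}\eta^{2\alpha/(3\alpha+1-\beta)},&\beta<1,\\ \eta^{2/3}\log(1/\eta),&\beta=1,\\ \eta^{2/3},&\beta>1.\end{cases}
$$

Every estimator has error $\gtrsim\rho(\eta)$ with constant probability in some such environment. Without knowing $\beta$ or $\eta$, RELAY has error $\lesssim\rho(\eta)+\eta^{2/3}\log\log t$. The constants depend on $\alpha$ and $\beta$. Appendix C.3 proves both claims.

The rate is therefore exact for $\beta\le1$, including the logarithm at $\beta=1$. For comparison, when $V_k\asymp k\eta$, applying (1) to the Sobolev ball gives $\eta^{2\alpha/(4\alpha+1)}$. The refined fixed-window bound of CHSWZ, at its best window, gives $\eta^{2\alpha/(3\alpha+1)}$. Neither improves with $\beta$.

## 6 Conclusions

Drift forces a short window only on the part of a model that moves. RELAY achieves this with ordinary least squares fits and no knowledge of the drift. Its guarantee contains that of CHSWZ and can be polynomially smaller.

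Several questions remain. Theorem 3 leaves a gap of order $\log^2t$, and its classes are nets that may be very large. We do not know whether the factor $\kappa^{m-1}$ under covariate shift is necessary. Finally, we have kept the independence assumption and have not tested the procedure on return data.

## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Bartlett, P. L., Ben-David, S. and Kulkarni, S. R. (2000). Learning changing concepts by exploiting the structure of change. *Machine Learning* 41.
- Brock, T. and Nagler, T. (2026a). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.
- Brock, T. and Nagler, T. (2026b). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.
- Capponi, A., Huang, C., Sidaoui, J. A., Wang, K. and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.
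- Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40.
- Du, S. S., Koushik, J., Singh, A. and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.
- Han, E., Huang, C. and Wang, K. (2024). Model assessment and selection under temporal distribution shift. *ICML*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hanneke, S., Kanade, V. and Yang, L. (2015). Learning with a drifting target concept. *ALT*.
- Huang, C. and Wang, K. (2025). A stability principle for learning under nonstationarity. *Operations Research* 73.
- Kanade, V., Rebeschini, P. and Vaškevičius, T. (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR* 25.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability* 33.
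- Lazzaretto, M., Peters, J. and Pfister, N. (2024). Invariant subspace decomposition. arXiv preprint.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B* 84.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*.
- Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Annals of Statistics* 25.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
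- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.

# Appendix

## A Proof of Proposition 1

Let $c_0=1$, and let $c_1,c_2,\dots$ be the sequence

$$
1,1,\tfrac{p-1}p,\tfrac{p-1}p,\dots,\tfrac1p,\tfrac1p,\ 0,\ -\tfrac1p,-\tfrac2p,\dots,-1,-1,\dots,-\tfrac2p,-\tfrac1p,\ 0,0,\dots
$$

Each value $\pm q/p$ with $q\in[p]$ occurs twice, always among the first $4p+1$ terms.

Draw $\sigma$ and $\omega$ uniformly and independently. Fix one rule, with window $k$ and $N\le4k$ samples. If its excess risk is below $1/8$, then its signs agree with more than $3/4$ of the entries of $\sigma$, and with more than $3/4$ of the entries of $\omega$. We show that this has probability at most $2e^{-d/16}$.

*Short windows, $k\le4p$.* Condition on $\omega$. As reference law, replace the regression function on $A$ by zero. The likelihood ratio of the sample has second moment $(3/2)^N\le e^{8p}$.

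Under the reference law, the data are independent of $\sigma$. By Hoeffding's inequality, the agreement event on $A$ then has probability at most $e^{-D/8}$. By Cauchy–Schwarz, its true probability is at most $(e^{8p-D/8})^{1/2}=e^{-d/16}$.

*Long windows, $k\ge4p+1$.* Condition on $\sigma$, and let $Q$ be the law whose regression function is zero on $A'$. A sample at lag $s$ has density $1+c_s\theta$ with respect to $Q$, where $\theta(x,y)=y\,\omega_x\mathbf 1\{x\in A'\}$. Note that $Q\theta=0$ and $Q\theta^2=1/2$.

The rule is unaffected if we shuffle its sample uniformly. Let $e_q$ be the $q$-th elementary symmetric polynomial in the $N$ coefficients attached to the samples. With respect to $Q^{\otimes N}$, the shuffled sample has density

$$
\mathcal L=\sum_{U\subseteq[N]}\binom N{|U|}^{-1}e_{|U|}\prod_{i\in U}\theta(z_i).
$$

The products are orthogonal, so

$$
\mathbb E_Q\mathcal L^2=\sum_q\binom Nq^{-1}e_q^2\,2^{-q}.
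$$

The nonzero coefficients form $h\le N/2$ pairs $\pm a_i$ with $|a_i|\le1$. Hence $\sum_qe_qX^q=\prod_{i\le h}(1-a_i^2X^2)$. The odd $e_q$ vanish, and

$$
e_{2q}^2\le\binom hq^2\le\binom{2h}{2q}\le\binom N{2q}.
$$

It follows that $\mathbb E_Q\mathcal L^2\le4/3$. As before, Hoeffding's inequality and Cauchy–Schwarz bound the probability of the agreement event on $A'$ by $2e^{-d/16}$.

Take a union bound over the rules. Then fix a value of $(\sigma,\omega)$ for which the conditional probability of the union is at most its average. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Write $N=2^j$, $P=\bar P_j$, $\|\cdot\|=\|\cdot\|_j$ and $r=r_j(\mathcal F,g)$. Let $P_N$ be the empirical measure of $S$, with norm $\|\cdot\|_N$ and squared loss $\hat L$. Put $h=o+g$.

**Step 1: an empirical inequality.** Let $u_a=\hat g_a-g$ for $a=1,2$, and let $u=(u_1+u_2)/2$. Expanding the square shows that $\hat g_2$ minimizes $\hat L(o+g')-\frac14\|g'-\hat g_1\|_N^2$ over $g'\in\mathcal F$. Comparing both minimizers with $g$ gives

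$$
\hat L(h+u_1)\le\hat L(h),\qquad \hat L(h+u_2)\le\hat L(h)-\tfrac14\|u_1\|_N^2+\tfrac14\|u_1-u_2\|_N^2.
$$

By the parallelogram identity,

$$
\hat L(h+u)=\tfrac12\hat L(h+u_1)+\tfrac12\hat L(h+u_2)-\tfrac14\|u_1-u_2\|_N^2.
$$

Therefore

$$
\hat L(h+u)-\hat L(h)\le-\tfrac18\big(\|u_1\|_N^2+\|u_1-u_2\|_N^2\big)\le-\tfrac1{24}\big(\|u_1\|_N^2+\|u_2\|_N^2\big). \tag{4}
$$

**Step 2: concentration.** For arbitrary $u_1,u_2\in\mathcal F-g$ with midpoint $u$, define

$$
\varphi_{u_1,u_2}=u^2-2u\,(y-h)+\tfrac1{24}(u_1^2+u_2^2).
$$

Inequality (4) says that $P_N\varphi\le0$ at the fitted pair.

We use Talagrand's inequality for independent, not necessarily identically distributed samples (Klein and Rio, 2005), in the following form. Suppose that $|\varphi|\le b$ and $P\varphi^2\le v$ throughout a class, and let $Z=\sup(P-P_N)\varphi$. Then, with probability at least $1-e^{-x}$,

$$
Z\le2\mathbb EZ+C\big(\sqrt{vx/N}+bx/N\big).
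$$

Apply this to the pairs with $\|u_1\|^2+\|u_2\|^2\le s$, where $s>r$. We have $|u_a|\le4$ and $|y-h|\le4$, so $b\lesssim1$ and $v\lesssim s$.

The function $\varphi$ is a sum of $O(1)$-Lipschitz functions of $u(x)$, $u_1(x)$ and $u_2(x)$, each vanishing at zero. Also, the Rademacher average of the midpoints is at most $\mathfrak R_j(s)$. Symmetrization and contraction therefore give $\mathbb EZ\lesssim\mathfrak R_j(s)\le\sqrt{rs}$.

Let $\zeta=C'(r+\log(2/\delta')/N)$. For $q=0,1,\dots$, take $s=2^q\zeta$ and $x=q+\log(2/\delta')$. If the universal constant $C'$ is large enough, each resulting bound on $Z$ is at most $s/96$. The failure probabilities sum to at most $\delta'$.

For a given pair, the smallest admissible $s$ is at most $\zeta+2(\|u_1\|^2+\|u_2\|^2)$. So, simultaneously for all pairs,

$$
P\varphi\le P_N\varphi+\tfrac1{48}\big(\|u_1\|^2+\|u_2\|^2\big)+\zeta.
$$

At the fitted pair, this and (4) yield

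$$
\|h+u-\bar f_j\|^2-\|h-\bar f_j\|^2\le\zeta-\tfrac1{48}\big(\|u_1\|^2+\|u_2\|^2\big)\le\zeta-\tfrac1{24}\|u\|^2.
$$

**Step 3: changing the target.** Replacing $\bar f_j$ by $f$ on the left adds $2\langle u,\bar f_j-f\rangle$. This is at most $\frac1{24}\|u\|^2+24\|f-\bar f_j\|^2$. Finally, clipping $h+u$ cannot increase its distance from $f$. ∎

### B.2 The Selection Step

**Lemma 2 (Selection of the final block).** Condition on $\hat f_0,\dots,\hat f_J$, and fix $j$. With probability at least $1-\delta/4$,

$$
\mathcal E_t(\hat f)\lesssim\mathcal E_t(\hat f_j)+W_j+L/2^j.
$$

*Proof.* Put $g=\hat f_j$, $N_0=2^{j+1}-1$ and $b=4\mathcal E_t(g)+9W_j$. For a candidate $f$, let $u=f-g$ and $T=(y-f)^2-(y-g)^2$. Then $|T|\le4$ and $T^2\le16u^2$. Under $P_\tau$,

$$
\mathbb ET=\|u\|_{\mu_\tau}^2-2\langle u,f_\tau^*-g\rangle_{\mu_\tau}\ge\tfrac12\|u\|_{\mu_\tau}^2-2\|g-f_\tau^*\|_{\mu_\tau}^2.
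$$

Use $e^{-x}\le1-x+x^2$ for $|x|\le1$. For each of the first $N_0$ selection samples, we get

$$
-64\log\mathbb Ee^{-T/64}\ge\tfrac14\|u\|_{\mu_\tau}^2-2\|g-f_\tau^*\|_{\mu_\tau}^2\ge\tfrac14\|u\|_{\mu_t}^2-b.
$$

The last step uses two facts. Replacing $\mu_\tau$ by $\mu_t$ changes each squared norm by at most $4\,\mathrm{TV}(\mu_\tau,\mu_t)$. Also, $\|g-f_\tau^*\|_{\mu_t}^2\le2\mathcal E_t(g)+2\|f_\tau^*-f_t^*\|_{\mu_t}^2$.

Let $S_N(f)=\sum_{i\le N}T(z_i^{\rm sel})$. Apply the maximal inequality for nonnegative supermartingales, with a union bound over $f$. With probability at least $1-(J+1)e^{-L}\ge1-\delta/4$,

$$
S_N(f)>N\big(\tfrac14\|f-g\|_{\mu_t}^2-b\big)-64L\quad\text{for all candidates }f\text{ and all }N\le N_0. \tag{5}
$$

If $b>64L$, the claim is trivial because $\mathcal E_t(\hat f)\le4$. Otherwise, let $N_*=\min\{N_0,\lfloor64L/b\rfloor\}\ge1$, with $N_*=N_0$ if $b=0$.

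By (5), $S_N(f)>-128L$ for all $f$ and all $N\le N_*$. So $g$ is unmarked through step $N_*$, and hence so is $\hat f$. In particular, $S_{N_*}(\hat f)<128L$. Combining this with (5) gives

$$
\|\hat f-g\|_{\mu_t}^2\le1024L/N_*\le1024L/N_0+32b.
$$

The triangle inequality finishes the proof. ∎

### B.3 Proof of Theorem 1

The infimum is deterministic and positive. Fix a chain and a value of $\kappa$ whose cost is within a factor two of it. Put $j_0=J+1$, $f_0=0$ and $e_0=0$. For $l\ge1$, define

$$
e_l=\|\hat f_{j_l}-f_l\|_{j_l}^2,\qquad a_l=\|f_l-\bar f_{j_l}\|_{j_l}^2,\qquad h_l=\mathrm{Fit}(\hat f_{j_{l-1}},\mathcal F_l,S_{j_l}^{\rm tr})\in\mathcal G_{j_l}.
$$

We apply Lemma 1 twice per link, with $\delta'=\delta/(4(J+1))$ and target $f_l$. All $2m$ applications succeed with probability at least $1-\delta/2$.

*Training.* The offset $\hat f_{j_{l-1}}$ depends only on older blocks, so we may condition on it. Take $g=g_l$. Since $\hat f_{j_{l-1}}+g_l-f_l=\hat f_{j_{l-1}}-f_{l-1}$,

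$$
\|h_l-f_l\|_{j_l}^2\le\|\hat f_{j_{l-1}}-f_{l-1}\|_{j_l}^2+24a_l+C\big(r_{j_l}(\mathcal F_l,g_l)+L/2^{j_l}\big).
$$

The first term on the right vanishes for $l=1$. For $l\ge2$, its integrand lies in $[0,4]$. It is therefore at most $\kappa e_{l-1}+4\gamma_l$, where $\gamma_l=\Gamma_\kappa(\bar\mu_{j_l},\bar\mu_{j_{l-1}})$. Set $\gamma_1=0$.

*Validation.* Condition also on $S_{j_l}^{\rm tr}$. Then $\mathcal G_{j_l}$ is a fixed class of size at most $(J+1)|\mathfrak F|$, and $h_l$ is a fixed member of it. Lemma 1 and the complexity bound for finite classes give

$$
e_l\le\|h_l-f_l\|_{j_l}^2+24a_l+CL/2^{j_l}.
$$

*Recursion.* Together, these bounds give

$$
e_l\le\kappa e_{l-1}+C\big(a_l+r_{j_l}(\mathcal F_l,g_l)+\gamma_l+L/2^{j_l}\big).
$$

Since $\sum_l2^{-j_l}\le2\cdot2^{-j_m}$, we obtain $e_m\lesssim\mathrm{Cost}_\kappa(\mathcal C)$.

*Passing to time $t$.* Under the mixture $\bar P_{j_m}$, the function $\bar f_{j_m}-f_t^*$ is the conditional expectation of $f_\tau^*(x)-f_t^*(x)$ given $x$. By Jensen's inequality, $\|\bar f_{j_m}-f_t^*\|_{j_m}^2$ is at most an average of terms $\|f_\tau^*-f_t^*\|_{\mu_\tau}^2$. Each of these is at most $4W_{j_m}$. Moreover, $\mathrm{TV}(\bar\mu_{j_m},\mu_t)\le W_{j_m}$. Hence

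$$
\mathcal E_t(\hat f_{j_m})\le\|\hat f_{j_m}-f_t^*\|_{j_m}^2+4W_{j_m}\le3e_m+3a_m+16W_{j_m}.
$$

Lemma 2 with $j=j_m$ completes the proof. ∎

### B.4 Proof of Corollary 1

Fix $(\mathcal F,k)$, and let $g$ minimize $\mathcal E_t$ over $\mathcal F$. This is the center used in the definition of $r_{t,k}(\mathcal F)$. Let $B\ge n_{t,k}$ be the total number of samples in the last $k$ periods.

If these periods contain no complete unit, then $B\le3$ and the bound is trivial. Otherwise they contain at least $B/9$ units. Let $j$ be the largest index such that they contain blocks $0,\dots,j$. Then $2^j\ge B/36$.

Consider the chain $(j,\mathcal F,g)$ of length one. We have $W_j\le9V_k$. As in Appendix B.3, $\|g-\bar f_j\|_j^2\lesssim\mathcal E_t(g)+W_j$. It remains to compare the complexities.

The training set of CHSWZ contains a fixed fraction of each batch. Our training sample in block $j$ therefore splits into boundedly many groups, each distributed as a subset of theirs. The expected supremum of an unnormalized Rademacher sum is subadditive over groups, and it does not decrease when points are added.

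Both average covariate laws are within $V_k$ of $\mu_t$ in total variation. So the two squared norms of $f-g$ differ by at most $8V_k$. Write $\mathfrak R_{t,k}$ for their local Rademacher average. For $s>\max\{r_{t,k}(\mathcal F),8V_k\}$, we obtain

$$
\mathfrak R_j(s)\lesssim\mathfrak R_{t,k}(s+8V_k)\le\sqrt{2\,r_{t,k}(\mathcal F)\,s}.
$$

Thus $r_j(\mathcal F,g)\lesssim r_{t,k}(\mathcal F)+V_k$, and Theorem 1 gives the claim. ∎

## C Proofs for Section 5

Unlabeled norms and inner products in this appendix are those of $L^2(\mu)$.

### C.1 Proof of Theorem 2

We first turn a packing into a sub-Gaussian prior by exponential tilting.

**Lemma 3 (Sub-Gaussian prior on a packing).** Let $T$ be a finite set with norms at most $a>0$ and pairwise distances at least $a/2$. Suppose that $\log|T|\ge ka^2$ for some $k>0$. Then there is a random element $v$ of $T$ such that $X=v-\mathbb Ev$ satisfies

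$$
\|X\|\le2a,\qquad \frac{a^2}{32}\le\mathbb E\|X\|^2\le a^2,\qquad\mathbb Ee^{\langle w,X\rangle}\le e^{\|w\|^2/(2k)}\ \text{ for all }w.
$$

*Proof.* Define

$$
G(w)=\log\Big(\frac1{|T|}\sum_{v\in T}e^{\langle w,v\rangle}\Big)-\frac{\|w\|^2}{2k}.
$$

This function has a global maximizer $w_*$ in the span of $T$. Give $v\in T$ probability proportional to $e^{\langle w_*,v\rangle}$. The first-order condition is $\mathbb Ev=w_*/k$. With this identity, the inequality $G(w_*+w)\le G(w_*)$ is exactly the claimed exponential bound.

Since $G(w_*)\ge G(0)=0$, each $v$ has probability at most

$$
|T|^{-1}e^{\langle w_*,v\rangle-\|w_*\|^2/(2k)}\le|T|^{-1}e^{ka^2/2}\le|T|^{-1/2}\le2^{-1/2}.
$$

Two independent copies of $v$ therefore differ with probability at least $1/4$. This gives $\mathbb E\|X\|^2\ge\frac12\cdot\frac14\cdot\frac{a^2}4$. The remaining bounds are immediate. ∎

**The prior.** Put $a_l^2=\varepsilon^2(\mathcal F_l,k_l)/2$, and discard the indices with $a_l=0$. Let $\Sigma=\sum_la_l^2$.

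By the definition of $\varepsilon^2$, there is an $\epsilon>a_l$ with $H(\mathcal F_l,\epsilon)>k_la_l^2$. Scaling a corresponding finite packing by $a_l/\epsilon$ gives a subset of $\mathcal F_l$ to which Lemma 3 applies with parameters $(a_l,k_l)$. Let $X_1,\dots,X_m$ be the resulting centered variables, drawn independently.

Set $g_l=\lambda X_l$, where $\lambda=1/4000$. Symmetry and convexity give $g_l\in\mathcal F_l$. The target is $f_t^*=\lambda X$, where $X=\sum_lX_l$.

**Information about one change.** Let $Y$ denote all the data, together with any randomness of the estimator. At most $4k_l$ samples depend on $X_l$.

For two laws on $\{\pm1\}$ with means $b,b'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac43(b-b')^2$. Use the independence of the $X_i$, and compare with the environment in which $g_l=0$. This bounds the mutual information:

$$
I(X_l;Y)\le I\big(X_l;Y\mid (X_i)_{i\ne l}\big)\le6\lambda^2k_la_l^2. \tag{6}
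$$

**Interaction between changes.** Given $Y$, let $(X_l')_l$ be an independent draw from the posterior of $(X_l)_l$. Put $X'=\sum_lX_l'$.

Fix $i\le l$. By data processing,

$$
I(X_i;X_l')\le I(Y;X_l')=I(Y;X_l).
$$

Under the product of the two marginal laws, Lemma 3 shows that $\langle X_i,X_l'\rangle$ is centered and sub-Gaussian with variance proxy $4a_l^2/k_i$.

We use the following consequence of the Donsker–Varadhan formula (Russo and Zou, 2016; Xu and Raginsky, 2017). If $\psi(U,U')$ is centered and sub-Gaussian with variance proxy $s^2$ under the product law, then its mean under the joint law is at most $\sqrt{2s^2I(U;U')}$. Together with (6), this gives

$$
\mathbb E\langle X_i,X_l'\rangle\le7\lambda a_l^2\sqrt{k_l/k_i}\le7\lambda a_l^2\,2^{-(l-i)/2}.
$$

The left side is symmetric in $i$ and $l$. Summing the geometric series gives $\mathbb E\langle X,X'\rangle\le48\lambda\Sigma\le\Sigma/64$. Since $\mathbb E\|X\|^2\ge\Sigma/32$, we obtain

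$$
\mathbb E\|X-X'\|^2\ge\Sigma/32.
$$

**Conclusion.** The $X_l$ are independent and centered, with $\|X_l\|\le2a_l$. Hence $\mathbb E\|X\|^4\le3(4\Sigma)^2$, and so $\mathbb E\|X-X'\|^4\lesssim\Sigma^2$. By the Paley–Zygmund inequality, $\|X-X'\|^2\ge\Sigma/64$ with probability at least a universal $c'>0$.

On this event, $\tilde f$ has squared distance at least $\lambda^2\Sigma/256$ from $\lambda X$ or from $\lambda X'$. The pairs $(\tilde f,X)$ and $(\tilde f,X')$ have the same law. Thus $\mathcal E_t(\tilde f)\ge\lambda^2\Sigma/256$ with probability at least $c'/2$ under the prior. The same then holds in at least one environment. ∎

### C.2 Proof of Theorem 3

**Part (a).** Let $k$ attain the maximum in $R$. Apply Theorem 2 with $m=1$, $k_1=k$ and $\mathcal F_1=\mathcal K_k$. The resulting environments satisfy (3), because the classes are symmetric and nested.

**Part (b).** Put $R'=R+1/t$ and $\epsilon=\sqrt{R'}$. We may assume $R'\le1/4$, since otherwise the bound is trivial. The definition of $R$ implies

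$$
H(\mathcal K_k,s)\le kR\quad\text{for all }s\ge\epsilon. \tag{7}
$$

*Nets.* Fix $g\in\mathcal K_k$. Consider an $s$-separated subset of $\mathcal K_k$ that lies within distance $2s$ of $g$. The map $f\mapsto(f-g)/2$ sends it to a packing counted by $H(\mathcal K_k,s)$.

By (7), for $s\ge\epsilon$, this part of $\mathcal K_k$ is therefore covered by at most $e^{kR}$ balls of radius $s$ centered in $\mathcal K_k$. Iterating over $O(\log t)$ dyadic radii gives an $\epsilon$-net $\mathcal N_k\subseteq\mathcal K_k$ with

$$
\log|\mathcal N_k|\lesssim kR\log t.
$$

*The classes.* For block $J$, take $\mathcal N_t+\mathcal N_{2^{J+1}}$. For each block $j<J$, take $\mathcal N_{2^{j+1}}-\mathcal N_{2^{j+2}}$. Recall that $2^{J+1}\le t<2^{J+2}$. The class for block $j$ has logarithmic size $O(2^jR\log t)$, so its complexity is $r_j\lesssim R\log t$.

*The chain.* By convexity, $\bar f_j-f_t^*\in\mathcal K_{2^{j+1}}$. Choose $b_j\in\mathcal N_{2^{j+1}}$ within $\epsilon$ of this function, and choose $a\in\mathcal N_t$ within $\epsilon$ of $f_t^*$.

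The functions $a+b_j$ are bounded by $1$, and $\|a+b_j-\bar f_j\|^2\le4R'$. The first function $a+b_J$ and the increments $b_j-b_{j+1}$ belong to the classes above. Use them as a chain through blocks $J,J-1,\dots,j_*$, where $j_*$ is the largest integer with $2^{j_*+1}R'\le1/2$. Then $0\le j_*\le J$ and $2^{-j_*}\le8R'$.

By (7), $H(\mathcal K_{2^{j_*+1}},\epsilon)<\log2$. Every member of this class must then have norm below $\epsilon/2$. Otherwise, zero and a rescaled member would form a two-point packing. Thus $W_{j_*}\le R'$.

The chain has $O(\log t)$ links and no covariate shift. Its cost with $\kappa=1$ is $O(R'\log^2t+LR')$, and Theorem 1 applies. ∎

### C.3 Proofs for Example 3

Since $\alpha\ge1$, Cauchy–Schwarz gives $\|f\|_\infty\le2\|f\|_{W^\alpha}$. Let $\Pi_N$ be the projection onto the span of $\phi_1,\dots,\phi_N$.

**Upper bound.** Let $\mathfrak F$ contain the ball $\{\|f\|_{W^\alpha}\le1/2\}$. For each power of two $N\le2t$, let it also contain the class of functions in the range of $\Pi_N$ that are bounded by $2$. Then $L\lesssim\log\log t$. Define

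$$
N_j=\Big\lceil\min\big\{(8^j\eta^2)^{1/(2\beta+1)},\,2^{j/(2\alpha+1)}\big\}\Big\rceil,\qquad h_j=\Pi_{N_j}\bar f_j+(I-\Pi_{N_j})f_t^*.
$$

Each $h_j$ lies in the Sobolev ball, so it is bounded by $1$. Moreover,

$$
\|h_j-\bar f_j\|^2\le\min\{4^{j+1}\eta^2N_j^{-2\beta},\,N_j^{-2\alpha}\}\lesssim N_j/2^j.
$$

The increment $h_j-h_{j+1}$ lies in the range of $\Pi_{N_{j+1}}$, and $N_{j+1}\le8N_j$.

Use the chain with partial sums $h_J,\dots,h_{j_*}$, where $2^{j_*}\asymp\eta^{-2/3}$. Then $W_{j_*}\lesssim\eta^{2/3}$. The cost is at most a constant times

$$
t^{-\frac{2\alpha}{2\alpha+1}}+L\eta^{2/3}+\sum_{j=j_*}^J\min\Big\{\eta^{\frac2{2\beta+1}}\,2^{\frac{2(1-\beta)j}{2\beta+1}},\ 2^{-\frac{2\alpha j}{2\alpha+1}}\Big\}.
$$

The first term is $O(\eta^{4/3})$. The sum is $O(\rho(\eta))$ in each case:

- If $\beta>1$, the summands decrease geometrically from $O(\eta^{2/3})$.
- If $\beta=1$, there are $O(\log(1/\eta))$ summands, each at most $\eta^{2/3}$.
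- If $\beta<1$, the summands decay geometrically on both sides of the point where the two expressions agree. Their common value there is $\rho(\eta)$.

**Lower bound.** Let $\mathcal B(N,a)$ be the $L^2$ ball of radius $a$ in the range of $\Pi_N$. Its members have $W^s$ norm at most $aN^s$. A volume argument gives

$$
\varepsilon^2(\mathcal B(N,a),k)\gtrsim\min\{a^2,N/k\}.
$$

Apply Theorem 2 with the following choices, where $c_1=1/8$.

- If $\beta>1$, use the single class $\mathcal B(1,c_1\eta^{1/3})$, with $k_1=\lceil\eta^{-2/3}\rceil$.
- If $\beta<1$, let $N=\lceil\eta^{-1/(3\alpha+1-\beta)}\rceil$. Use the single class $\mathcal B(N,c_1N^{-\alpha})$, with $k_1=\lceil N^{2\alpha+1}\rceil$. The drift constraint holds because $N^{\beta-\alpha}\le k_1\eta$.
- If $\beta=1$, use $\mathcal B(N,c_1\eta^{1/3})$ with lag $N\lceil\eta^{-2/3}\rceil$, for every power of two $N\le\eta^{-1/(3\alpha)}$. The changes with lag at most $k$ have total $W^1$ norm at most $2c_1k\eta$. There are $\asymp\log(1/\eta)$ classes, and each contributes $\gtrsim\eta^{2/3}$.

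In every case, the $W^\alpha$ radii sum to at most $1/4$, so the sup-norm radii sum to at most $1/2$. The environments satisfy both constraints of Example 3, and Theorem 2 gives a lower bound of order $\rho(\eta)$. ∎
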